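# A Short Proof of Treatment Effect Identification under Coupled Confounding and Collider Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding and collider biases are coupled when an unmeasured confounder also helps decide whose outcome is recorded. The paper introducing DualDebiasIV (DDIV) states that treatment effects are then identifiable from an instrument set and a separable logistic selection model. We give a short, self-contained proof based on one fact: the mean of the outcome, with missing values set to zero, is an analytic function of the response rate, and its limit at rate one is the population mean. The original argument treats a continuous selection instrument, a restriction absent from the printed statement. We show that the statement is false for a binary instrument. Our proof covers the original continuous case, drops its differentiability requirements, and works under the weakest possible condition on the distribution of the response rate.

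## 1 Introduction

An observational study controls neither who is treated nor whose outcome is seen. The first lack of control produces confounding bias, and the second can produce collider bias. Instrumental Variables (IVs) are a standard remedy for the former (Hernán and Robins, 2006), and Selection IVs (SIVs) for the latter (Sun et al., 2018).

Write $T$ for the treatment, $Y$ for the outcome, $\mathbf X$ for the covariates, $\mathbf U$ for the hidden confounders, and $S$ for the indicator that $Y$ is recorded. The biases are coupled when $S$ depends on $\mathbf U$ as well as on $T$ and $Y$. For instance, frailty may influence a patient's prescription, recovery, and attendance at follow-up.

Theorem 3.3 of the DDIV paper (Anonymous, n.d.) asserts that $\mathbb E[Y\mid do(T=t),\mathbf X]$ is identifiable in this situation. Its argument, the only one we know, first establishes a criterion on ratios of selection scores. It checks the criterion by differentiating a functional equation twice, separating variables twice, and substituting back. It then appeals to IV theory and integrates out the SIV.

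We use none of these steps. Within a stratum of $(\mathbf X,T)$, varying the SIV $V$ reveals points
$$\big(\mathbb E[S\mid V],\ \mathbb E[SY\mid V]\big)$$
on a curve that ends at $(1,\mathbb E[Y])$. The logistic link makes this curve analytic, so the visible part determines the endpoint. Such extrapolation appears in Arellano and Bonhomme (2017), where analyticity is assumed. Here it follows from the selection model, as it does for the logit models of Fox et al. (2012) and Kim (2026). Our contributions are:

- A direct proof of the identification theorem, which never recovers the selection score and needs no derivatives of the unknown selection functions.
- A counterexample to the unrestricted printed statement, and an exact description of the response-rate distributions for which identification is guaranteed.
- An extension, by the same argument, to a weaker homogeneity assumption.

## 2 Preliminaries

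### 2.1 Problem Setup

We observe $(\mathbf X,\mathbf D,T,S,SY)$, where $\mathbf D$ is a set of instruments. All variables take values in standard Borel spaces, and the outcome and potential outcomes are real and integrable. Since $(\mathbf U,\mathbf X)$ comprises all confounders, the function $m(t,\mathbf u,\mathbf x)=\mathbb E[Y(t)\mid \mathbf U=\mathbf u,\mathbf X=\mathbf x]$ is a version of $\mathbb E[Y\mid T=t,\mathbf U=\mathbf u,\mathbf X=\mathbf x]$. The target and the population regression are
$$\theta(t,\mathbf X)=\mathbb E[Y\mid do(T=t),\mathbf X]=\mathbb E[m(t,\mathbf U,\mathbf X)\mid\mathbf X],\qquad \mu(t,\mathbf X)=\mathbb E[Y\mid T=t,\mathbf X].$$
We call $\theta$ *identifiable* if any two models that satisfy the assumptions and share an observed law have the same $\theta$ at almost every value of $(T,\mathbf X)$. Assumptions carry their numbers from the DDIV paper.

**Assumption 2.1. Stable Unit Treatment Value.** Units do not interfere with one another, and $Y=Y(T)$.

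**Assumption 2.2. Overlap.** Both $\mathbb P(T=1\mid\mathbf X)$ and $\mathbb P(S=1\mid\mathbf X)$ lie in $(0,1)$.

For binary $T$, overlap ensures that the conclusion covers both $\theta(0,\mathbf X)$ and $\theta(1,\mathbf X)$. It is not otherwise used, and the proof allows any treatment space.

### 2.2 Instrumental Variable

**Definition 2.3. Instrumental Variable.** A variable $Z$ is an IV if $Z\not\perp T\mid\mathbf X$, $\ Z\perp Y\mid\mathbf U,\mathbf X,T$, and $Z\perp(\mathbf U,\mathbf X)$.

**Assumption 2.4. Homogeneity.** Almost surely, for all treatment values $a,b$,
$$m(a,\mathbf U,\mathbf X)-m(b,\mathbf U,\mathbf X)=\mu(a,\mathbf X)-\mu(b,\mathbf X).$$

The DDIV paper writes this equation without $\mathbf X$ and applies it to a target conditional on $\mathbf X$. We read it within levels of $\mathbf X$. Appendix B.4 shows that the theorem fails otherwise.

### 2.3 Selection Instrumental Variable

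Put $W=(\mathbf X,T)$, and call a value of $W$ a *stratum*.

**Definition 2.5. Selection Instrumental Variable.** A variable $V$ is an SIV if $V\perp Y\mid W$ and $V\not\perp S\mid W$.

**Definition 2.6. Response Rate.** The response rate is $p=\mathbb P(S=1\mid W,V)$.

The response rate does not involve $Y$, so the following condition concerns only the observed law.

**Condition 2.7.** In almost every stratum, the support of the conditional law of $p$ has a limit point in $(0,1]$.

This condition is unrelated to the ratio criterion with the same number in the DDIV paper. It replaces that paper's restriction to a continuous SIV.

## 3 Theory

### 3.1 Identification

Let $\sigma(z)=1/(1+e^{-z})$.

**Assumption 3.1. Instrument Set.** (1) $\mathbf D\perp Y\mid\mathbf U,W$. (2) $\mathbf D\perp(\mathbf U,\mathbf X)$. (3) There are subvectors $Z=\mathbf D_t$ and $V=\mathbf D_s$ of $\mathbf D$ with $Z\not\perp T\mid\mathbf X$, $\ V\not\perp S\mid W$, and $V\perp(\mathbf U,W)$.

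The printed assumption lists $V\perp T$ and $V\perp(\mathbf U,\mathbf X)$ separately. The joint form above is the one invoked in the original proof, and Appendix B.4 shows that it is needed.

**Assumption 3.2. Separable Selection.** For some unknown real measurable functions $q$ and $h$,
$$\mathbb P(S=1\mid\mathbf U,W,V,Y)=\sigma\big(q(W,V)+h(\mathbf U,W,Y)\big).$$

**Theorem 3.3.** *Suppose that Assumptions 2.1, 2.2, 2.4, 3.1 and 3.2 hold, and that the observed law satisfies Condition 2.7. Then $\mathbb E[Y\mid do(T=t),\mathbf X]$ is identifiable.*

*Proof.* In each stratum, $\mathbb E[SY\mid V]=G(p)$ for a function $G$ that is analytic on $(0,1)$ and tends to $\mu$ at $1$. The identity theorem therefore determines $\mu$. Averaging Assumption 2.4 gives $\theta=\mu$. The complete proof is in Appendix B.1. $\square$

**The theorem covers the setting of the original proof.** That proof takes $V$, $Y$ and $\mathbf U$ scalar and continuous, differentiates $q$ and $h$, and divides by $\partial q/\partial V$. Suppose only that $V$ is scalar and atomless and that, in almost every stratum $w$, this derivative exists and is nonzero with positive probability. A point with nonzero derivative is isolated in its level set, so each level set contains countably many such points. Hence $q(w,V)$ is not concentrated on a countable set. By Equation (1) below, $p$ is a strictly increasing function of $q(w,V)$. Its support is thus uncountable, and Condition 2.7 holds. Theorem 3.3 also allows vector instruments, discrete outcomes, arbitrary confounders, and discontinuous $q$ and $h$.

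The proof does not use $Z$, because Assumption 2.4 already equates causal and population contrasts. The IV matters under the more usual, weaker form of homogeneity, which the same argument handles.

**Proposition 3.4.** *In Theorem 3.3, weaken Assumption 2.4 to the requirement that $m(a,\mathbf u,\mathbf x)-m(b,\mathbf u,\mathbf x)$ not depend on $\mathbf u$, and impose the other hypotheses with $W=(\mathbf X,T,Z)$. Then $\theta$ is identifiable in either of these cases:*

1. *$T$ is binary, and $Z$ is relevant to $T$ at almost every level of $\mathbf X$.*
2. *Every integrable $\varphi(T,\mathbf X)$ with $\mathbb E[\varphi(T,\mathbf X)\mid\mathbf X,Z]=0$ vanishes almost surely.*

*Proof.* The extrapolation now recovers $\mathbb E[Y\mid\mathbf X,T,Z]$, and the usual IV equation has a unique solution. See Appendix B.2. $\square$

### 3.2 Sharpness

Nothing in this subsection is needed for Theorem 3.3. It explains why Condition 2.7 cannot be removed.

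**Example 3.5. A Binary SIV.** Let $\mathbf X$ be constant, let $Z,T$ be dependent fair bits, and let $V$ be a fair bit independent of them. Take $\mathbf D=(Z,V)$ and $q=V^2\log3$. Put
$$(\xi_1,\xi_2,\xi_3)=(-\log3,\,0,\,\log3),\qquad \nu=(9,-12,5).$$
We construct two models in which $H=h(U,T,Y)$ satisfies
$$\mathbb P_\pm(Y=y,\,H=\xi_j\mid T=t,\mathbf D)=\frac16\pm\frac{t\,y\,\nu_j}{100},\qquad y\in\{-1,1\}.$$
Draw $Y$ given $T$ from the implied marginal. Let $U$ be uniform on $(0,1)$ and independent of $(\mathbf D,T,Y)$. Define $h(u,t,y)$ as the $u$-quantile of the prescribed law of $H$ given $(t,y)$, and select with probability $\sigma(q+H)$.

All five assumptions hold, and $m=\mu=\theta=\pm t/25$. The selection probabilities at $\xi_1,\xi_2,\xi_3$ are $(\frac14,\frac12,\frac34)$ for $V=0$ and $(\frac12,\frac34,\frac9{10})$ for $V=1$. Both vectors are orthogonal to $\nu$. The models therefore have the same observed law and opposite treatment effects.

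The example also points to a gap in the original argument. That argument starts from a ratio identity holding pointwise in $(\mathbf U,Y,V)$, whereas equal observed laws only give an identity after $\mathbf U$ has been integrated out.

**Proposition 3.6.** *Let $\Lambda$ be a law on $(0,1)$, other than a point mass, whose support has no limit point in $(0,1]$. There are two models satisfying all five assumptions, with $p\sim\Lambda$ in every stratum, that have the same observed law and opposite nonzero treatment effects.*

*Proof.* We replace $\nu$ in Example 3.5 by a signed density obtained from a Blaschke product. See Appendix B.3. $\square$

Point masses are omitted only because they violate the relevance of $V$.

## 4 Conclusion

Under separable logistic selection, identification with coupled biases reduces to the uniqueness of analytic continuation in the response rate. This proves the DDIV identification theorem in the setting of its original argument, and for every response-rate distribution for which it can be guaranteed.

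The result has two limitations. (1) The printed statement, read with no restriction on the SIV, is false, so a finite-valued SIV requires further assumptions. (2) Analytic continuation can be very sensitive to noise, and we make no claim about the DDIV estimator or its consistency.

## Reproducibility Statement

Sections 2 and 3 list every hypothesis. Appendix B uses only textbook probability and complex analysis, and no result of the DDIV paper.

## References

Anonymous (n.d.). Identification and estimation of treatment effects under coupled confounding and collider biases. Manuscript.

Arellano, M. and Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. *Econometrica* 85, 1–28.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

Chernozhukov, V., Fernández-Val, I. and Luo, S. (2018). Distribution regression with sample selection, with an application to wage decompositions in the UK. arXiv:1811.11603.

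Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). The random coefficients logit model is identified. *Journal of Econometrics* 166, 204–212.

Gautier, E. (2020). Relaxing monotonicity in endogenous selection models and application to surveys. arXiv:2006.10997.

Heckman, J. J. (1990). Varieties of selection bias. *American Economic Review* 80(2), 313–318.

Heckman, J. J. and Vytlacil, E. J. (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. *PNAS* 96, 4730–4734.

Hernán, M. A. and Robins, J. M. (2006). Instruments for causal inference: an epidemiologist's dream? *Epidemiology* 17, 360–372.

Kim, D. (2026). Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.

Li, B., Wu, A., Xiong, R. and Kuang, K. (2024). Two-stage shadow inclusion estimation: an IV approach for causal inference under latent confounding and collider bias. *ICML*, PMLR 235, 28949–28964.

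Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. J. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statistica Sinica* 28, 1965–1983.

Zhang, Y., Park, C., Liu, J., Lee, Y., Yu, M., Robins, J. M. and Tchetgen Tchetgen, E. J. (2025). A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499.

## A Related Work

**Methods for confounding bias.** Hernán and Robins (2006) discuss the homogeneity conditions under which an IV identifies an average effect. Newey and Powell (2003) use completeness to handle general treatments. The last step of Proposition 3.4 is this standard argument.

**Methods for selection bias.** The ratio criterion and the differentiation argument of the DDIV paper come from Sun et al. (2018), whose separable model has no latent variable. Li et al. (2024) treat both biases when they are not coupled. Zhang et al. (2025) allow a latent cause of selection under a multiplicative model, in which a binary instrument suffices. Example 3.5 shows that the logistic model behaves differently.

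**Methods based on extrapolation.** Recovering a mean where the response rate approaches one is identification at infinity (Chamberlain, 1986; Heckman, 1990). Using that rate as the coordinate is standard in work on local IVs (Heckman and Vytlacil, 1999). The closest precedent for our proof is Arellano and Bonhomme (2017), who extrapolate from an interval of rates by assuming an analytic copula. Gautier (2020) and Chernozhukov et al. (2018) give related results under quasi-analyticity or analyticity assumptions. Analyticity supplied by a logit structure is used by Fox et al. (2012) for random coefficients, and by Kim (2026) for selection-bias functions. Our part is to combine these ideas for unknown $q$ and arbitrary latent $h$, and to determine exactly which supports suffice.

## B Proofs

### B.1 Proof of Theorem 3.3

By Assumption 3.1, $V\perp\mathbf U\mid W$ and $V\perp Y\mid\mathbf U,W$. Hence $V\perp(\mathbf U,Y)\mid W$. In Steps 1 and 2 we fix a stratum $w$ outside a null set and condition on $W=w$ throughout.

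**Step 1: the observed means lie on an analytic curve.** Let $H=h(\mathbf U,w,Y)$, and define
$$F(r)=\mathbb E[\sigma(r+H)],\qquad M(r)=\mathbb E[Y\sigma(r+H)].$$
On the strip $|\operatorname{Im}z|<\pi/2$ we have $\operatorname{Re}e^{-z}>0$, so $\sigma$ is holomorphic there and $|\sigma|\le1$. The two integrands are thus holomorphic in $r$ and dominated by $1$ and $|Y|$. It follows that $F$ and $M$ are holomorphic on the strip.

On the real line, $F'(r)=\mathbb E[\sigma'(r+H)]>0$. Dominated convergence gives $F(-\infty)=0$, $F(+\infty)=1$ and $M(+\infty)=\mathbb E[Y]$. By the inverse function theorem,
$$G=M\circ F^{-1}$$
is real analytic on $(0,1)$. It extends continuously to $(0,1]$ with $G(1)=\mathbb E[Y]$. Assumption 3.2 and the independence of $V$ from $(H,Y)$ give, almost surely,
$$p=F(q(w,V)),\qquad \mathbb E[SY\mid V]=M(q(w,V))=G(p).\tag{1}$$

**Step 2: the endpoint is determined.** Let $\widetilde G$ come from a second model with the same observed law. The quantities $p$ and $\mathbb E[SY\mid V]$ are the same in both models, so $G(p)=\widetilde G(p)$ almost surely. By continuity, $G=\widetilde G$ at every point of $(0,1]$ in the support of $p$.

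By Condition 2.7, this support has a limit point in $(0,1]$. If that point is $1$, it belongs to the support, which is closed. Otherwise the identity theorem gives $G=\widetilde G$ on $(0,1)$. In both cases $G(1)=\widetilde G(1)$. Thus $\mathbb E[Y\mid W]=\mu(T,\mathbf X)$ is identified.

**Step 3: the endpoint is the target.** Assumption 2.4 says that
$$R=m(t,\mathbf U,\mathbf X)-\mu(t,\mathbf X)$$
does not depend on $t$. Taking $t=T$ gives $\mathbb E[R\mid\mathbf X]=\mathbb E[Y\mid\mathbf X]-\mathbb E[Y\mid\mathbf X]=0$. Therefore, for every $t$,
$$\theta(t,\mathbf X)=\mu(t,\mathbf X)+\mathbb E[R\mid\mathbf X]=\mu(t,\mathbf X).\qquad\square$$

### B.2 Proof of Proposition 3.4

Steps 1 and 2 apply unchanged with $W=(\mathbf X,T,Z)$. They identify $\mathbb E[Y\mid\mathbf X,T,Z]$, and hence $\mathbb E[Y\mid\mathbf X,Z]$.

Under the weaker homogeneity assumption, $R=m(t,\mathbf U,\mathbf X)-\theta(t,\mathbf X)$ does not depend on $t$. Since $Z\perp(\mathbf U,\mathbf X)$, we have $\mathbb E[R\mid\mathbf X,Z]=\mathbb E[R\mid\mathbf X]=0$. Here $Z$ remains an IV in the sense of Definition 2.3: enlarging $W$ does not remove the exclusion restriction $Z\perp Y\mid\mathbf U,\mathbf X,T$ from the hypotheses. It gives $\mathbb E[Y\mid\mathbf U,\mathbf X,T,Z]=\theta(T,\mathbf X)+R$, and so
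$$\mathbb E[Y\mid\mathbf X,Z]=\mathbb E[\theta(T,\mathbf X)\mid\mathbf X,Z].$$
The difference $\varphi$ of two candidates for $\theta$ therefore satisfies $\mathbb E[\varphi(T,\mathbf X)\mid\mathbf X,Z]=0$. This settles case 2. In case 1, the equation reads
$$\varphi(0,\mathbf X)+\{\varphi(1,\mathbf X)-\varphi(0,\mathbf X)\}\,\mathbb P(T=1\mid\mathbf X,Z)=0.$$
Given $\mathbf X$, the probability is not almost surely constant, so both coefficients vanish. $\square$

### B.3 Proof of Proposition 3.6

The law $\Lambda$ is carried by a sequence $p_1>p_2>\cdots$ that is finite or tends to zero.

**A law for $H$.** Choose a probability density $\rho$ with $\rho(\xi)\ge e^{-|\xi|/2}/8$. If the sequence is infinite, require also that $\int_k^\infty\rho\ge2p_k$ for all large $k$. This is possible because the lower bound uses only half the mass, and we may add mass $2(p_k-p_{k+1})$ on $[k,k+1)$ for all large $k$.

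Put
$$F(r)=\int\sigma(r+\xi)\rho(\xi)\,d\xi,\qquad r_k=F^{-1}(p_k),\qquad a_k=e^{r_k/2}.$$
In the infinite case, $F(-k)\ge\frac12\int_k^\infty\rho\ge p_k$ for large $k$, so $r_k\le-k$. In either case $\sum_k a_k<\infty$.

**A perturbation that the data cannot see.** The product
$$B(z)=\frac1{1+z}\prod_k\frac{1-a_kz}{1+a_kz}$$
is holomorphic on a neighbourhood of $\{\operatorname{Re}z\ge0\}$, and $|B(z)|\le1/|1+z|$ on that half-plane. Also $B(\bar z)=\overline{B(z)}$, $B(0)=1$ and $B(1/a_k)=0$.

For $x>0$, integrate $zB(z)/(z^2-x^2)$ around large right half-discs. The residue at $x$ is $B(x)/2$, and the arc integrals tend to zero. Hence
$$B(x)=-\frac2\pi\int_0^\infty\frac{s\,\operatorname{Im}B(is)}{x^2+s^2}\,ds.$$
Substituting $x=e^{-r/2}$ and $s=e^{\xi/2}$ gives
$$B(e^{-r/2})=\int\sigma(r+\xi)g(\xi)\,d\xi,\qquad g(\xi)=-\frac1\pi\operatorname{Im}B(ie^{\xi/2}).$$
Since $B(is)=1+O(s)$ near zero and $B(is)=O(1/s)$ at infinity, we have $|g(\xi)|\le Ce^{-|\xi|/2}$. Setting $r=r_k$, and separately letting $r\to\infty$, we obtain
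$$\int\sigma(r_k+\xi)g(\xi)\,d\xi=0\ \text{ for all }k,\qquad\int g=1.\tag{2}$$

**The two models.** Choose $\varepsilon>0$ with $\varepsilon|g|\le\rho/2$. Repeat the construction of Example 3.5 with $V\sim\Lambda$ and $q=F^{-1}(V)$, giving $(Y,H)$ the conditional density
$$\tfrac12\{\rho(\xi)\pm\varepsilon\,t\,y\,g(\xi)\},\qquad y\in\{-1,1\},$$
when $T=t$. All five assumptions hold as before. By (2), $m=\mu=\theta=\pm\varepsilon t$, while $\mathbb P(S=1,Y=y\mid T,\mathbf D)=V/2$ in both models. The observed laws coincide, and $p=V\sim\Lambda$. $\square$

### B.4 The Readings of Assumptions 2.4 and 3.1

In both examples, $\mathbf D=(Z,V)$ and $V$ is uniform on $(0,1)$. Condition 2.7 and all the assumptions hold, except that the one under discussion holds only in its printed form.

**Homogeneity must hold given $\mathbf X$.** Let $X$ be a fair sign and let $U,Z$ be uniform on $\{1,2\}$, with $X,U,Z,V$ independent. Treat with probability $UZ/5$. Let $Y$ be a sign with conditional mean $\varepsilon XT(5-3U)$, where $\varepsilon=\pm1/3$. Select with probability $\sigma(V)$.

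Averaging over $X$ gives $\mathbb E[Y\mid T,U]=0$, so homogeneity without $X$ holds. Since $\mathbb E[U(5-3U)]=0$, the outcome is a fair sign given $(X,\mathbf D,T)$. The observed law is therefore free of $\varepsilon$. However, $\theta(t,x)=\varepsilon tx/2$.

**The independence of $V$ must be joint.** Let $\mathbf X$ be constant and let $Z$ be a fair sign independent of $V$. Let $\mathbf U=(U_1,U_2)$ be a pair of signs, with $Y(t)=U_2$. Write
$$\tau=2t-1,\qquad \sigma_\pm=\sigma(V\pm1),\qquad \kappa=\frac{\sigma_++\sigma_-}{\sigma_+-\sigma_-}\in(0,6).$$
For $\varepsilon=\pm1/20$, set
$$\mathbb P(U_1=a,U_2=b,T=t\mid\mathbf D)=\tfrac18\{1+\tau Z/2+\varepsilon b(1-a\tau\kappa)\},$$
and select with probability $\sigma\big(V+U_1(2T-1)\big)$.

Summing over $t$ gives $(1+\varepsilon b)/4$, so $\mathbf D\perp\mathbf U$. Summing over $a,b$ gives $(1+\tau Z/2)/2$, so $Z$ is relevant and $V\perp T$. Here $m=U_2$ and $\mu=\varepsilon$, so Assumption 2.4 holds. The choice of $\kappa$ yields
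$$\mathbb P(T=t,S=1,Y=b\mid\mathbf D)=\tfrac18(1+\tau Z/2)(\sigma_++\sigma_-).$$
Thus the observed law is free of $\varepsilon$, and $p=(\sigma_++\sigma_-)/2$ ranges over an interval. However, $\theta=\varepsilon$.
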